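# Optimal Complexity of Saddle Point Problems with Hölder Partial Gradients on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Titov, Stonyakin, Alkousa and Gasnikov studied strongly convex-concave saddle point problems in which one of the four continuity conditions on the partial gradients is Lipschitz and the other three are Hölder with exponent $\nu$. All four are imposed on the feasible set only. We ask whether the Lipschitz condition lets any method converge polynomially faster than restarted Mirror Prox when nothing is assumed about the shape of this set. It does not: the oracle complexity is $\Theta(\varepsilon^{-(1-\nu)/(1+\nu)})$, even for methods that know the feasible set completely. For deterministic methods, the hard problems are quadratic and have polynomial dimension. For randomized methods, the bound holds even when derivatives of all orders are available. We also determine, up to constant factors, how the complexity falls when the feasible sets are unions of balls of a given radius.

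## Introduction

Saddle point problems arise from zero-sum games, robust optimization and Lagrangian duality. Their objectives are often regular only on the feasible set, so it is natural to impose smoothness there and nowhere else. This paper studies the cost of doing so for the $(\mu_x,\mu_y)$-strongly convex-concave problem
$$\min_{x\in Q_x}\max_{y\in Q_y}f(x,y).\tag{1}$$
A feasible pair is an $\varepsilon$-solution if
$$\operatorname{Gap}(\tilde x,\tilde y):=\max_{y\in Q_y}f(\tilde x,y)-\min_{x\in Q_x}f(x,\tilde y)\le\varepsilon .\tag{2}$$

If the whole gradient of $f$ is Hölder with exponent $\nu<1$, the restarted Universal Mirror Prox method [16] has complexity $\varepsilon^{-(1-\nu)/(1+\nu)}$, up to a logarithm. Titov, Stonyakin, Alkousa and Gasnikov [17] assume in addition that $\nabla_yf$ is Lipschitz in $y$. They show that $g(x)=\max_yf(x,y)$ has a Hölder gradient with exponent $\nu/(2-\nu)$, a lemma later extended in [1]. They then apply an accelerated method to $g$ and state a complexity of $\varepsilon^{-(1-\nu)/2}$, up to logarithms, for arbitrary convex compact $Q_x,Q_y$.

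The known lower bounds leave room for a speed-up of some kind. Hard minimization problems give $\varepsilon^{-(1-\nu)/(1+3\nu)}$ [5, 6]. The bilinear examples of [8, 15, 19], restricted to balls of radius $\sqrt\varepsilon$, give $\varepsilon^{-(1-\nu)/2}$. For $0<\nu<1$, both are polynomially below the rate of Mirror Prox. Recent methods [12, 14] do attain the exponent $(1-\nu)/(1+3\nu)$, but their Hölder terms are separable and their coupling has a Lipschitz gradient.

We ask: *on arbitrary convex sets, does the Lipschitz condition in [17] improve the exponent at all?* The answer is no. The complexity of the class is
$$N_0(\varepsilon)\asymp\varepsilon^{-\frac{1-\nu}{1+\nu}}.\tag{3}$$
In particular, no method satisfies the estimate of [17, Theorem 1]. Remark 1 locates the discrepancy.

The obstruction is geometric. Monotone sequences in $[0,1]^K$ form a set of diameter $\sqrt K$, yet their differences have bounded norm. On this set a bilinear function can have a small Hölder constant and still carry a long chain of dependent coordinates. We hide the chain in a tree of such sets.

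We also measure how thin the sets must be for this to happen. If $Q_x$ and $Q_y$ are unions of balls of radius $r$, the complexity is
$$N_r(\varepsilon)\asymp\varepsilon^{-\frac{1-\nu}{1+3\nu}}+\rho^{-(1-\nu)}\ln\frac{2\rho^{1+\nu}}{\varepsilon},\qquad \rho=\max\big\{r,\ \varepsilon^{\frac1{1+\nu}}\big\}.\tag{4}$$

Sect. 1 defines the class and proves the upper bound in (3). Sect. 2 proves the lower bounds, which are the main results. Sect. 3 proves (4). The contributions are as follows.

- We prove the lower bound in (3) for deterministic methods, using quadratic problems of dimension polynomial in $1/\varepsilon$.
- We show that the Hölder rate of Mirror Prox is optimal among deterministic methods already for bilinear games.
- We extend (3) to randomized methods that may evaluate derivatives of every order.
- We prove (4), with matching bounds for every small $r$. The upper bounds come from a version of the nested scheme of [17] that loses no logarithmic factors.

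## 1 Accelerated Method for Saddle Point Problems on Arbitrary Convex Sets

All norms are Euclidean, and $\mathbb B$ is the closed unit ball. Fix $\nu\in[0,1)$ and positive parameters $D,\mu_x,\mu_y,L_{xx},L_{xy},L_{yy}$.

The class $\mathcal F$ consists of the following problems (1), in any finite dimension. The sets $Q_x,Q_y$ are nonempty, convex and compact, with diameters at most $D$. The function $f$ is continuously differentiable. On $Q_x\times Q_y$ it is $\mu_x$-strongly convex in $x$, is $\mu_y$-strongly concave in $y$, and satisfies
$$\|\nabla_xf(x,y)-\nabla_xf(x',y)\|\le L_{xx}\|x-x'\|^\nu,\tag{5}$$
$$\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L_{xy}\|y-y'\|^\nu,\tag{6}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le L_{xy}\|x-x'\|^\nu,\tag{7}$$
$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\le L_{yy}\|y-y'\|.\tag{8}$$
For the lower bounds we assume that the parameters are not degenerate:
$$L_{xx}\ge2\mu_xD^{1-\nu},\qquad L_{yy}\ge2\mu_y.\tag{9}$$
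Without the factors 2, these inequalities hold automatically on sets of diameter $D$.

A *method* is given the parameters and a complete description of $Q_x$ and $Q_y$, and its computations are free. In one *call* it chooses a feasible point and receives $f$ and $\nabla f$ there. Let $N_0(\varepsilon)$ be the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal F$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\nu$ and the parameters.

Let $y^*(x)$ maximize $f(x,\cdot)$ over $Q_y$, and let $g(x)=f(x,y^*(x))$. By strong concavity,
$$E(x,y):=g(x)-f(x,y)\ge\frac{\mu_y}2\|y-y^*(x)\|^2.\tag{10}$$
For feasible $x,x',y,y'$ we write
$$h=\|x-x'\|,\qquad\ell=\|y-y'\|,\qquad\Delta=f(x',y')-f(x',y)-f(x,y')+f(x,y).$$

**Definition 1.** A function $\Omega:[0,\infty)\to[0,\infty)$ is a *modulus* of the problem if $\Omega(h)$ is nondecreasing, $\Omega(h)/h^2$ is nonincreasing, and all feasible $x,x',y,y'$ satisfy
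$$L_{xx}h^{1+\nu}+4|\Delta|\le\mu_y\ell^2+\Omega(h).$$

The following is [17, Lemma 1] in the form that we need.

**Lemma 1.** *Every problem in $\mathcal F$ has the modulus*
$$\Omega(h)=L_{xx}h^{1+\nu}+\big(16L_{xy}^2h^2/\mu_y^\nu\big)^{\frac1{2-\nu}}.$$

*Proof.* Integrating (6) along $[x,x']$ gives $|\Delta|\le L_{xy}h\ell^\nu$. The quantity $4L_{xy}h\ell^\nu-\mu_y\ell^2$ is positive only if $\ell\le\ell_0:=(4L_{xy}h/\mu_y)^{1/(2-\nu)}$. It is therefore at most $4L_{xy}h\ell_0^\nu$, which is the second term of $\Omega$. Both powers of $h$ lie between 1 and 2. ∎

For the inner problem we use the Method of Similar Triangles [11, Sect. 6.1.3]. Applied to an $L$-smooth concave function on a convex compact set and started at $y$, it uses only feasible points. After $j$ calls its error is at most $4L\|y-y^*\|^2/j^2$.

The outer loop is an accelerated method with an inexact model, as in [4, 10, 17]. Solving the inner problem only to constant relative accuracy is an idea from [3, 7].

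---

**Algorithm 1.** One stage of the nested method.

**Require:** a feasible pair $(x_0,y_0)$ and an integer $T\ge4$.

1. Set $z_0=x_0$ and $\Lambda=\mu_xT^2/50$.
2. For $k=0,\dots,T-1$:
   - Set $\tau_k=\frac2{k+3}$ and $w_k=(1-\tau_k)x_k+\tau_kz_k$.
   - Obtain $y_{k+1}$ by $\lceil18\sqrt{L_{yy}/\mu_y}\,\rceil$ steps of the inner method for $f(w_k,\cdot)$, started at $y_k$.
   - Set $z_{k+1}=\arg\min_{x\in Q_x}\big\{\langle\nabla_xf(w_k,y_{k+1}),x\rangle+\frac\Lambda{k+2}\|x-z_k\|^2\big\}$.
   - Set $x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}$.

**Ensure:** $x_T$ and $\bar y=\frac2{(T+1)(T+2)}\sum_{k=0}^T(k+1)y_k$.

---

**Lemma 2.** *Let $\Omega$ be a modulus, let $\operatorname{Gap}(x_0,y_0)\le G$, and suppose that*
$$\Omega\Big(\sqrt{G/(\mu_xT^3)}\Big)\le\frac G{100T}.\tag{11}$$
*Then $\operatorname{Gap}(x_T,\bar y)\le G/2$.*

*Proof.* Put $P(x,y)=g(x)+E(x,y)=f(x,y)+2E(x,y)$. With $y'=y^*(x')$ we have $E(x',y)\le E(x,y)+|\Delta|$, and (10) gives $\mu_y\ell^2\le2E(x',y)$. By Definition 1,
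$$2E(x',y)\le4E(x,y)+\Omega(h)-L_{xx}h^{1+\nu}.$$
Adding the upper bound on $f(x',y)$ that follows from (5), we obtain
$$P(x',y)\le f(x,y)+\langle\nabla_xf(x,y),x'-x\rangle+4E(x,y)+\Omega(h).\tag{12}$$
Apply this with $(x,x',y)=(w_k,x_{k+1},y_{k+1})$, so that $h=\tau_k\|z_{k+1}-z_k\|$. We bound the linear part, the term $4E$ and the term $\Omega$ in turn.

Let $A_k=(k+1)(k+2)$ and fix any $x\in Q_x$. Convexity and the optimality condition for $z_{k+1}$ bound the linear part by
$$(1-\tau_k)f(x_k,y_{k+1})+\tau_kf(x,y_{k+1})+\frac{2\Lambda}{A_{k+1}}\big(\|x-z_k\|^2-\|x-z_{k+1}\|^2\big)-\frac\Lambda2h^2.$$
Here we used $\tau_k/(k+2)=2/A_{k+1}\ge\tau_k^2/2$.

The inner method guarantees $E(w_k,y_{k+1})\le\frac{\mu_y}{78}\|y_k-y^*(w_k)\|^2$. Passing from $y_k$ to $y^*(w_k)$ through $y^*(x_k)$ and $y_{k+1}$, and using (10) three times, gives
$$E(w_k,y_{k+1})\le\tfrac1{13}\big[E(x_k,y_k)+E(x_k,y_{k+1})+E(w_k,y_{k+1})\big].$$
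Since $1-\tau_k\ge\frac13$, it follows that
$$4E(w_k,y_{k+1})\le(1-\tau_k)\big[E(x_k,y_k)+E(x_k,y_{k+1})\big].$$

Finally, (11) and the two monotonicity properties of $\Omega$ give $\Omega(h)\le\frac\Lambda2h^2+\frac G{100T}$.

With $P_k=P(x_k,y_k)$, inequality (12) therefore becomes
$$P_{k+1}\le(1-\tau_k)P_k+\tau_kf(x,y_{k+1})+\frac{2\Lambda}{A_{k+1}}\big(\|x-z_k\|^2-\|x-z_{k+1}\|^2\big)+\frac G{100T}.$$
Multiply by $A_{k+1}$ and sum over $k$. We have $A_{k+1}(1-\tau_k)=A_k$, $P_T\ge g(x_T)$ and $P_0\le f(x,y_0)+2G$. By concavity in $y$,
$$g(x_T)-f(x,\bar y)\le\frac{4G}{T^2}+\frac{\mu_x}{25}\|x-x_0\|^2+\frac G{100}.$$

Let $x$ minimize $f(\cdot,\bar y)$, so that the left side is $G'=\operatorname{Gap}(x_T,\bar y)$. If $x_*$ minimizes $g$, then
$$\frac{\mu_x}2\|x-x_*\|^2\le f(x_*,\bar y)-f(x,\bar y)\le G',\qquad\frac{\mu_x}2\|x_0-x_*\|^2\le g(x_0)-g(x_*)\le G.$$
Hence $G'\le\frac G4+\frac4{25}(G+G')+\frac G{100}$, which gives $G'\le G/2$. ∎

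**Theorem 1.** *Let $G_0=(L_{xx}+2L_{xy})D^{1+\nu}+L_{yy}D^2$. Restarts of Algorithm 1 find an $\varepsilon$-solution of any problem in $\mathcal F$ in*
$$O\left(\sqrt{\frac{L_{yy}}{\mu_y}}\left[\Big(\frac{L_{xy}^2}{\mu_x\mu_y^\nu\,\varepsilon^{1-\nu}}\Big)^{\frac1{1+\nu}}+\Big(\frac{L_{xx}^2}{\mu_x^{1+\nu}\varepsilon^{1-\nu}}\Big)^{\frac1{1+3\nu}}+\ln\Big(2+\frac{G_0}\varepsilon\Big)\right]\right)$$
*calls, where the constant depends only on $\nu$.*

*Proof.* Make one call at any feasible point. Let $x_0$ minimize, and $y_0$ maximize, the linearization of $f$ at that point. Convexity-concavity and (5)–(8) give $\operatorname{Gap}(x_0,y_0)\le G_0$.

For the modulus of Lemma 1, condition (11) holds as soon as
$$T^{1+\nu}\ge\frac{800^2L_{xy}^2}{\mu_x\mu_y^\nu G^{1-\nu}}\qquad\text{and}\qquad T^{1+3\nu}\ge\frac{200^2L_{xx}^2}{\mu_x^{1+\nu}G^{1-\nu}}.$$
Run stages with $G=G_0,G_0/2,\dots$ while $G>\varepsilon$, each with the least such $T\ge4$. Summing the two geometric series gives the bound. ∎

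**Remark 1.** In [17], the smoothness constant $L\asymp\delta_0^{-(1-\nu)}$ of the inexact model is evaluated at $\delta_0=\varepsilon$. The proof there requires $\delta_0\lesssim\varepsilon\sqrt{\mu_x/L}$. Solving these two relations together gives $\sqrt L\asymp\varepsilon^{-(1-\nu)/(1+\nu)}$, the exponent of Theorem 1. The next section shows that no other method does better.

## 2 Lower Complexity Bounds and Comparison with the Universal Mirror Prox Method

We first construct the feasible set. Fix integers $K\ge1$, $B\ge2$ and a number $\mu\in[0,1]$. Split $\mathbb R^n$ into $K$ orthogonal blocks, and take the complete $B$-ary tree of depth $K$. Assign to each node $v$ of depth $t\ge1$ a unit vector $a_v$ in block $t$, subject to the following condition.

**(T)** The children of any node receive orthonormal vectors, and $|\langle a_v,a_w\rangle|\le K^{-1/2}$ for distinct nodes of equal depth.

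Let $p_v$ be the sum of the vectors on the path from the root to $v$, with $p_{\rm root}=0$. Define
$$Q=\big\{x\in\operatorname{conv}\{p_v\}:\ \mu\|x\|^2\le1\big\}+\mathbb B.\tag{13}$$

**Definition 2.** A *chain* is a sequence of unit vectors $u_1,\dots,u_K$, with $u_t$ in block $t$, such that $\|u_t-a_{v_t}\|\le K^{-1/2}$ along some path $v_1,\dots,v_K$ from a child of the root to a leaf.

Given a chain, write $\xi_t=\langle u_t,x\rangle$, $\eta_t=\langle u_t,y\rangle$ and $\eta_{K+1}=0$. Consider
$$F(x,y)=\frac\mu2\|x\|^2+\eta_1+\sum_{t=1}^K\xi_t(\eta_{t+1}-\eta_t)-\frac\mu2\|y\|^2.\tag{14}$$
Bidiagonal couplings of this kind are standard in lower bounds [15, 19]. The new ingredient is the set $Q$. It does not depend on the chain, yet it keeps the gradient of the coupling bounded for every chain.

**Lemma 3.** *For every chain, the problem (14) on $Q\times Q$ satisfies*
$$\begin{aligned}\|\nabla_xF(x,y)-\nabla_xF(x,y')\|&\le16\min\{1,\|y-y'\|\},\\ \|\nabla_yF(x,y)-\nabla_yF(x',y)\|&\le16\min\{1,\|x-x'\|\},\end{aligned}\tag{15}$$
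$$\operatorname{Gap}(x,y)\ge e^{-3K\mu}-|\xi_K|.\tag{16}$$

*Proof.* The sum in (14) equals $\langle\eta,S\xi\rangle$, where $S$ has $-1$ on the diagonal and $1$ just below it. Thus $\|S\|\le2$. Call $s=(1,\dots,1,0,\dots,0)$ a *step vector*, where either part may be empty. Every step vector satisfies $\|Ss\|\le\sqrt2$ and $\|S^\top s\|\le\sqrt2$.

For a node $w$, let $s_t=1$ if $v_t$ lies on the path to $w$, and $s_t=0$ otherwise. This is a step vector. Block $t$ of $p_w$ is zero or a single node vector, so (T) and Definition 2 give
$$|\langle u_t,p_w\rangle-s_t|\le2K^{-1/2}.$$
Hence, for every $x\in Q$, the vector $\xi$ lies within distance $2+1=3$ of a convex combination of step vectors. It follows that $\|S\xi\|\le\sqrt2+6\le8$, and likewise $\|S^\top\eta\|\le8$. Together with $\|S\|\le2$, this proves (15).

Define $q\in(0,1]$ by $q^{-1}-q=\mu$. Then $q\ge e^{-\mu/2}$. Put
$$x^\circ=\sum_{t=1}^Kq^{2t}u_t,\qquad y^\circ=\sum_{t=1}^Kq^{2t-1}u_t.$$
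Replacing each $u_t$ by $a_{v_t}$ moves these points by at most 1, because the blocks are orthogonal. The resulting points lie in $\operatorname{conv}\{p_v\}$, because their coefficients are nonincreasing and belong to $[0,1]$. For $\mu>0$ their squared norms are at most $q^2/(1-q^4)\le1/\mu$. Thus $x^\circ,y^\circ\in Q$.

Direct substitution gives $\nabla_yF(x^\circ,y^\circ)=0$ and $\nabla_xF(x^\circ,y^\circ)=-q^{2K+1}u_K$. By convexity-concavity,
$$\operatorname{Gap}(x,y)\ge F(x,y^\circ)-F(x^\circ,y)\ge q^{2K+1}(q^{2K}-\xi_K)\ge e^{-3K\mu}-|\xi_K|.\qquad∎$$

Next we rescale to the given parameters. For $\delta>0$ put
$$\mathcal N(\delta)=\Big(\frac{L_{xy}^2}{\mu_*\,\delta^{1-\nu}}\Big)^{\frac1{1+\nu}},\qquad\mu_*=\max\{\mu_x\mu_y^\nu,\ \mu_x^\nu\mu_y\},$$
$$\mu=\frac{450}{\mathcal N(\delta)},\qquad\rho_x=\sqrt{\frac{2\delta\mu}{3\mu_x}},\qquad\rho_y=\sqrt{\frac{2\delta\mu}{3\mu_y}}.\tag{17}$$
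Fix $\bar\delta>0$ so small that $\mathcal N(\bar\delta)\ge1350$ and $16\bar\delta\le D^2\min\{\mu_x,\mu_y\}$.

**Lemma 4.** *Let $\delta\le\bar\delta$. Let $\Phi$ be a smooth function on $Q\times Q$ that satisfies (15) with 17 in place of 16. Suppose that the eigenvalues of $\nabla^2_{xx}\Phi$ and $-\nabla^2_{yy}\Phi$ lie in $[\frac23\mu,\frac43\mu]$. Then $f(x,y)=\delta\,\Phi(x/\rho_x,y/\rho_y)$ on $\rho_xQ\times\rho_yQ$ belongs to $\mathcal F$.*

*Proof.* The diameter of $Q$ is at most $4\mu^{-1/2}$, so both scaled sets have diameter at most $D$.

The eigenvalues of $\nabla^2_{xx}f$ lie in $[\mu_x,2\mu_x]$, and those of $-\nabla^2_{yy}f$ lie in $[\mu_y,2\mu_y]$. With (9), this gives strong convexity-concavity, (5) and (8).

Since $\min\{1,t\}\le t^\nu$, condition (6) holds with the constant $17\delta/(\rho_x\rho_y^\nu)$. Its square is
$$289\,\delta^{1-\nu}\mu_x\mu_y^\nu\,\big(\mathcal N(\delta)/300\big)^{1+\nu}\le L_{xy}^2.$$
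The same computation with $x$ and $y$ exchanged gives (7). ∎

**Theorem 2.** *For every $\delta\le\bar\delta$ and $K\ge1$ there are sets $Q_x,Q_y\subset\mathbb R^n$, with $n=O(K^3\ln2K)$, having the following property. For every deterministic method that makes fewer than $K$ calls, there is a quadratic problem in $\mathcal F$ on these sets for which the output satisfies*
$$\operatorname{Gap}\ge\delta\exp\big(-1350K/\mathcal N(\delta)\big).$$
*In particular, for $\varepsilon\le\bar\delta/4$,*
$$N_0(\varepsilon)\ge\left\lfloor\frac1{1350}\Big(\frac{L_{xy}^2}{\mu_*(4\varepsilon)^{1-\nu}}\Big)^{\frac1{1+\nu}}\right\rfloor.$$

*Proof.* Take $B=4K^2$ and blocks of dimension $n_0=\lceil6K^2\ln B\rceil\ge B$. Give the children of each node an independent, uniformly random orthonormal frame. By the spherical cap bound, two vectors from different frames violate (T) with probability at most
$$2e^{-n_0/(2K)}\le2B^{-3K}.$$
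There are at most $B^{2K}$ pairs of nodes of equal depth, so some assignment satisfies (T). Fix it, and let $Q_x=\rho_xQ$ and $Q_y=\rho_yQ$.

By Lemmas 3 and 4, it suffices to work with (14) on $Q\times Q$. We may assume that the method makes exactly $K-1$ calls, at points $(x_j,y_j)$ with $j<K$, and outputs $(x_K,y_K)$. We choose the chain as the method runs, in the manner of the resisting oracle of [8].

When $(x_j,y_j)$ is announced, let $\Pi$ be the projector onto the span of the block-$j$ components of $x_1,y_1,\dots,x_j,y_j$. Its rank is at most $2K$. The $B$ children of $v_{j-1}$, where $v_0$ is the root, carry orthonormal vectors. One of them, which we call $v_j$, therefore has $\|\Pi a_{v_j}\|^2\le2K/B=1/(2K)$.

Let $u_j$ be the unit vector in the direction of $a_{v_j}-\Pi a_{v_j}$. Then
$$\|u_j-a_{v_j}\|^2=2-2\sqrt{1-\|\Pi a_{v_j}\|^2}\le1/K.$$
Thus $u_1,\dots,u_K$ is a chain, and $u_t$ is orthogonal to $x_j$ and $y_j$ whenever $t\ge j$.

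At the $j$-th point we consequently have $\xi_t=\eta_t=0$ for all $t\ge j$. The value and gradient of (14) there depend only on $u_1,\dots,u_j$. So every call can be answered when it is made, and all answers agree with the final function $F$.

At the output $\xi_K=0$, and (16) gives a gap of at least $e^{-3K\mu}$. Scaling by $\delta$ proves the first claim. For the second, take $\delta=4\varepsilon$ and $K=\lfloor\mathcal N(\delta)/1350\rfloor$. The gap is then at least $4\varepsilon/e>\varepsilon$. ∎

Theorems 1 and 2 prove (3), so the exponent of restarted Universal Mirror Prox is optimal on $\mathcal F$. If $\nu>0$, $\mu_x\ge\mu_y$ and $\varepsilon$ is small, the two bounds differ by a factor of at most $C(\nu)\sqrt{L_{yy}/\mu_y}$.

Without strong convexity, Mirror Prox has the rate $O(LD^{1+\nu}K^{-(1+\nu)/2})$ for an operator with Hölder constant $L$ [9, 16]. Our construction shows that bilinearity does not improve this rate.

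**Corollary 1.** *Let $L,D>0$ and $K\ge1$. There is a convex compact set of diameter at most $D$, in dimension $O(K^3\ln2K)$, with the following property. Every deterministic method that makes fewer than $K$ calls has*
$$\operatorname{Gap}\ge\frac{LD^{1+\nu}}{256\,K^{(1+\nu)/2}}$$
*for some game $f(x,y)=\langle y,Ax+b\rangle$ on two copies of this set that satisfies (6) and (7) with constant $L$.*

*Proof.* Repeat the argument with $\mu=0$. The set $Q$ has diameter at most $4\sqrt K$, and the gap is at least 1. Scale both variables by $s=D/(4\sqrt K)$ and the values by $Ls^{1+\nu}/16$. ∎

**Remark 2.** The exponent $\nu/(2-\nu)$ of [17, Lemma 1] is also optimal, if the Hölder constant may depend only on the parameters. For $0<\ell\le1$ and $h=\ell^{2-\nu}$, take
$$f(x,y)=\tfrac12x^2+\ell^{\nu-1}xy-\tfrac12y^2\quad\text{on }[0,h]\times[0,\ell].$$
Conditions (5)–(8) hold with constant 1, while $g'(h)-g'(0)\ge\ell^\nu=h^{\nu/(2-\nu)}$.

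**Remark 3.** In a Hilbert space, one fixed pair of compact sets is hard for all small $\varepsilon$. Take the products of the sets of Theorem 2 for $\varepsilon_i=2^{-i}$, $i\ge i_0$. Their squared diameters are $O(\varepsilon_i)$, so the products are compact, and they have diameter at most $D$ when $i_0$ is large. Place the hard function on the $i$-th factor and $\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ on the rest.

### 2.1 Randomized Methods

A random point is only nearly orthogonal to a hidden vector, and a linear oracle reveals even a tiny overlap. The usual remedy is to make the function ignore small coordinates [2, 18]. Here we must switch off a coupling of size 1 while changing the curvature in each variable by less than $\mu$.

The classical function $\xi\eta\ln(\xi^2+\eta^2)$ suggests how. Its pure second derivatives are bounded, although its mixed derivative is not.

**Lemma 5.** *For every $\gamma\in(0,1)$ there are $\omega\in(0,\gamma)$ and $m\in C^\infty(\mathbb R^2)$ such that $m(\xi,\eta)=0$ when $\xi^2+\eta^2\le\omega^2$, and everywhere*
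$$|m-\xi\eta|\le\gamma,\qquad|m_\xi-\eta|,\ |m_\eta-\xi|\le2\gamma,\qquad|m_{\xi\xi}|,\ |m_{\eta\eta}|\le\gamma,\qquad|m_{\xi\eta}|\le2.$$

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $-\infty$, equals 1 on $[\ln\gamma,\infty)$, and satisfies $|\chi'|,|\chi''|\le\gamma/3$. Put
$$s=\sqrt{\xi^2+\eta^2},\qquad\theta=\chi(\ln s),\qquad m=\xi\eta\,\theta.$$
Then $\|\nabla\theta\|\le\gamma/(3s)$, $\|\nabla^2\theta\|\le2\gamma/(3s^2)$ and $|\xi\eta|\le s^2/2$. We have
$$m_\xi-\eta=\eta(\theta-1)+\xi\eta\,\theta_\xi,\qquad m_{\xi\xi}=2\eta\,\theta_\xi+\xi\eta\,\theta_{\xi\xi},$$
$$m_{\xi\eta}=\theta+(\xi\theta_\xi+\eta\theta_\eta)+\xi\eta\,\theta_{\xi\eta}.$$
All the bounds follow from these identities, from symmetry, and from $m=\xi\eta$ for $s\ge\gamma$. ∎

**Theorem 3.** *Let $\varepsilon\le\bar\delta/4$ and $K=\lfloor\mathcal N(4\varepsilon)/1350\rfloor$. There are finite-dimensional sets $Q_x,Q_y$ with the following property. Every randomized method that makes fewer than $K$ calls fails to find an $\varepsilon$-solution, with probability at least $9/10$, for some infinitely differentiable problem in $\mathcal F$ on these sets. This remains true if each call returns the derivatives of all orders.*

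*Proof.* Use (17) with $\delta=4\varepsilon$, and apply Lemma 5 with $\gamma=\min\{\mu/6,\ 1/(100K)\}$. Take $B\ge320K^3/\omega^2$, and make the blocks so large that all the vectors $a_v$ can be chosen orthonormal.

Draw a path $v_1,\dots,v_K$ uniformly at random, put $u_t=a_{v_t}$, and define
$$\Phi(x,y)=\frac\mu2\|x\|^2+\eta_1+\sum_{t=1}^K\big[m(\xi_t,\eta_{t+1})-m(\xi_t,\eta_t)\big]-\frac\mu2\|y\|^2.$$
Each coordinate enters at most two copies of $m$. By Lemma 5:

- $|\Phi-F|\le2K\gamma$;
- each partial gradient of $\Phi$ differs from that of $F$ by at most $4\gamma\sqrt K\le\frac12$;
- $\nabla^2_{xx}\Phi$ and $-\nabla^2_{yy}\Phi$ differ from $\mu I$ by at most $2\gamma\le\mu/3$ in norm;
- $\nabla^2_{xy}\Phi$ is bidiagonal in the chain coordinates and has norm at most 4.

With Lemma 3, these facts give the hypotheses of Lemma 4. It remains to show that the gap for $\Phi$ exceeds $1/4$ with probability at least $9/10$.

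Let $\Phi_j$ be obtained from $\Phi$ by keeping only the summands with $t<j$. It depends only on $v_1,\dots,v_j$. Consider a simulated run in which the $j$-th call is answered using $\Phi_j$, and treat the output as the $K$-th point.

In this run, $(x_j,y_j)$ depends only on the random seed of the method and on $v_1,\dots,v_{j-1}$. Given these, each $v_t$ with $t\ge j$ is uniform on at least $B$ nodes. Since $\|x_j\|^2+\|y_j\|^2\le8K$, at most $32K/\omega^2$ nodes $v$ satisfy
$$\max\{|\langle a_v,x_j\rangle|,\ |\langle a_v,y_j\rangle|\}\ge\omega/2.$$
By a union bound over the pairs $t\ge j$, the following event has probability at least $9/10$: for every $j$, the $j$-th point has $|\xi_t|,|\eta_t|<\omega/2$ for all $t\ge j$.

On this event, $\Phi=\Phi_j$ in a neighbourhood of the $j$-th point. By induction on $j$, the real run coincides with the simulated one. Its output has $|\xi_K|\le\gamma$, so (16) gives
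$$\operatorname{Gap}\ge e^{-3K\mu}-\gamma-4K\gamma\ge e^{-1}-\tfrac1{20}>\tfrac14.$$
Averaging over the path yields one path for which the method fails with probability at least $9/10$. ∎

## 3 Saddle Point Problems on Round Sets

**Definition 3.** A convex set is *$r$-round* if it is a union of closed balls of radius $r$. We write $N_r(\varepsilon)$ for the deterministic complexity of the problems in $\mathcal F$ whose two sets are $r$-round.

Every set is $0$-round, and an $r$-round set is $r'$-round for all $r'\le r$. On round sets, conditions (5) and (8) improve the exponent in (7). This is a dimension-free form of the classical estimates of mixed derivatives by pure ones, due to Bernstein and Nikol'skii [13].

**Lemma 6.** *If both sets are $r$-round and $0<r\le1$, the problem has the modulus $\Omega(h)=C(h^{1+\nu}+r^{2\nu-2}h^2)$, with $C$ independent of $r$.*

*Proof.* Let $\alpha(\ell)$ be the supremum of the left side of (6) over $\|y-y'\|\le\ell$. Let $\beta(h)$ be the supremum of the left side of (7) over $\|x-x'\|\le h$.

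Take $\|x-x'\|\le h$, $y\in Q_y$ and $\ell\le r$. Some ball $b+\ell\,\mathbb B\subset Q_y$ contains $y$. The function $\psi=f(x,\cdot)-f(x',\cdot)$ has a $2L_{yy}$-Lipschitz gradient. For every unit vector $e$, therefore,
$$\ell\langle\nabla\psi(y),e\rangle\le\psi(b+\ell e)-\psi(b)+4L_{yy}\ell^2\le h\alpha(\ell)+4L_{yy}\ell^2.$$
This inequality and the same argument with the variables exchanged give
$$\frac{\beta(h)}h\le\frac{\alpha(\ell)}\ell+\frac{4L_{yy}\ell}h\quad(\ell\le r),\qquad\frac{\alpha(\ell)}\ell\le\frac{\beta(h)}h+\frac{4L_{xx}h^\nu}\ell\quad(h\le r).\tag{18}$$

For $\ell\le r$, put $h=\ell^{2/(1+\nu)}\le r$. Applying the second inequality at $\ell/2$ and the first at $\ell$ gives
$$\frac{\alpha(\ell/2)}{\ell/2}\le\frac{\alpha(\ell)}\ell+C\ell^{-\frac{1-\nu}{1+\nu}}.$$
By (6), $\alpha(r)/r\le L_{xy}r^{\nu-1}$. Summing a geometric series, we obtain
$$\frac{\alpha(\ell)}\ell\le L_{xy}r^{\nu-1}+C\ell^{-\frac{1-\nu}{1+\nu}}\qquad\text{for }\ell=r/2,\ r/4,\ \dots$$

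Now take any $h>0$, and let $\ell$ be the largest of $r,r/2,\dots$ that does not exceed $h^{(1+\nu)/2}$. Either $\ell=r$ or $\ell>\frac12h^{(1+\nu)/2}$. In both cases, the first inequality of (18) yields
$$\beta(h)\le L_{xy}r^{\nu-1}h+Ch^{\frac{1+\nu}2}.$$
Finally, for arbitrary feasible points,
$$4|\Delta|\le4\|y-y'\|\,\beta(h)\le\mu_y\|y-y'\|^2+4\beta(h)^2/\mu_y.\qquad∎$$

**Theorem 4.** *There is $r_0>0$ such that, for all $0\le r\le r_0$ and $0<\varepsilon\le r_0^{1+\nu}$,*
$$N_r(\varepsilon)\asymp\varepsilon^{-\frac{1-\nu}{1+3\nu}}+\rho^{-(1-\nu)}\ln\frac{2\rho^{1+\nu}}\varepsilon,\qquad\rho=\max\big\{r,\ \varepsilon^{\frac1{1+\nu}}\big\}.$$
*The constants do not depend on $r$ or $\varepsilon$.*

*Proof. Upper bound.* Restart Algorithm 1 as in Theorem 1. For the stages with $G\ge\rho^{1+\nu}$, use Lemma 1. They cost $O(\rho^{-(1-\nu)})$ calls in total.

Further stages occur only if $\rho=r$, and there are at most $1+\log_2(\rho^{1+\nu}/\varepsilon)$ of them. By Lemma 6, each satisfies (11) with
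$$T=O\big(G^{-\frac{1-\nu}{1+3\nu}}+r^{-(1-\nu)}\big).$$
Summing over these stages gives the upper bound.

*Second term of the lower bound.* By (13), the sets of Theorem 2 are $\rho_x$-round and $\rho_y$-round. By (17), both radii are constant multiples of $\delta^{1/(1+\nu)}$.

Take $\delta=C_1\rho^{1+\nu}$, with $C_1\ge4$ so large that $\rho_x,\rho_y\ge\rho\ge r$. For small $r_0$ we have $\delta\le\bar\delta$, and Theorem 2 gives
$$N_r(\varepsilon)\ge\frac{\mathcal N(\delta)}{1350}\ln\frac\delta\varepsilon-1\ge c\,\rho^{-(1-\nu)}\ln\frac{2\rho^{1+\nu}}\varepsilon.$$

*First term of the lower bound.* This is the known bound for minimization [5, 6]. We recall its proof to check that the example lies in our class.

Let both sets be balls of radius $D/2\ge r_0$ centred at zero. Let $x_1,\dots,x_K$ be the $x$-parts of the calls and of the output. Choose orthonormal vectors $e_t$ successively, with $e_t\perp x_1,\dots,x_t$. For $a>0$ and $\gamma=a/(20\mu_xK^2)$, put
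$$\varphi(x)=\min_z\Big\{\max_{t\le K}\big(-\langle e_t,z\rangle-4t\gamma\big)+\frac{\|z-x\|^2}{2\gamma}\Big\},$$
$$f(x,y)=a\varphi(x)+\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2.$$
The minimizing $z$ lies within distance $\gamma$ of $x$. Within that distance of $x_j$, the pieces with $t>j$ are inactive. Thus the $j$-th answer depends only on $e_1,\dots,e_j$.

The gradient of $\varphi$ has norm at most 1 and is $\gamma^{-1}$-Lipschitz. Hence $a\nabla\varphi$ has Hölder constant at most $2a\gamma^{-\nu}$. This is at most $L_{xx}/2$ for $a=cK^{-2\nu/(1-\nu)}$ with small $c$, so the problem belongs to $\mathcal F$ by (9).

We have $f(x_K,0)\ge-5aK\gamma=-a^2/(4\mu_xK)$. The point $\hat x=\frac a{\mu_xK}\sum_te_t$ is feasible for small $c$, and $f(\hat x,0)\le-a^2/(2\mu_xK)$. The gap is therefore at least
$$\frac{a^2}{4\mu_xK}\asymp K^{-\frac{1+3\nu}{1-\nu}},$$
which gives the first term. The larger of the two lower bounds is at least half their sum. ∎

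**Remark 4.** For $0<\nu<1$ and $r=\varepsilon^\vartheta$, Theorem 4 gives three regimes.

| Radius $r=\varepsilon^\vartheta$ | Exponent of $1/\varepsilon$ in the complexity |
|---|---|
| $\vartheta\ge\frac1{1+\nu}$ | $\frac{1-\nu}{1+\nu}$ |
| $\frac1{1+3\nu}\le\vartheta\le\frac1{1+\nu}$ | $\vartheta(1-\nu)$ |
| $0<\vartheta\le\frac1{1+3\nu}$ | $\frac{1-\nu}{1+3\nu}$ |

## 4 Conclusions

Under the assumptions of [17], the oracle complexity of problem (1) is $\Theta(\varepsilon^{-(1-\nu)/(1+\nu)})$ for both deterministic and randomized methods. Lipschitz continuity of $\nabla_yf$ in $y$ does not by itself improve the exponent of restarted Mirror Prox. For $0<\nu<1$ it does help on round sets, once their radius is large compared with $\varepsilon^{1/(1+\nu)}$. Formula (4) gives the exact gain for deterministic methods.

Two questions remain open. The dimension in Theorem 3 is at least exponential in the number of calls, and we have not proved the randomized bound in polynomial dimension. We have also not determined the optimal dependence on $L_{yy}/\mu_y$, or on the other parameters when $\mu_x<\mu_y$.
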